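# Doubly Exponential Accuracy and Its Limits in Finite-time Reachability with Rate-limited Uncontrolled Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately a fully actuated, input-constrained nonlinear system in $\mathbb R^d$ can reach a target at a fixed time from $N$ exact state measurements, when some actuators are uncontrolled but move at a bounded rate. The controller knows the dynamics only at the initial state, together with Lipschitz bounds. Without a rate limit, Padmanabhan and Ornik obtain an error of order $2^{-N}$ by repeatedly halving the horizon. Under a rate limit and an authority condition weaker than theirs, we construct a fixed partition and piecewise constant inputs with error $\exp(-\Omega(\lambda^N))$, where $\lambda>1$ solves $\lambda^{d+2}=\lambda^{d+1}+1$. Our main result is a matching lower bound, valid when the Lipschitz and rate bounds are positive and the uncontrolled actuators span the state space. It covers every deterministic controller, with adaptive measurement times and arbitrary admissible inputs between measurements.

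## I. Introduction

A system that loses authority over some actuators must complete its task with the others, while the lost actuators continue to act on it [3]. Padmanabhan and Ornik [1], building on [2], treat this problem for nonlinear systems with a deadline. They freeze the input matrix at the initial state, ignore the drift, and measure the state each time the remaining horizon has halved. Their error bound after $N$ steps has order $2^{-N}$. They suggest learning the approximate dynamics from data as future work.

We ask how much such learning can gain. If the uncontrolled input may jump arbitrarily, geometric decay is the best possible, as we recall in Section II. Physical actuators, however, have rate limits, and for them the answer is different. Let $\lambda_k>1$ be the root of
$$\lambda^{k+1}=\lambda^k+1 .$$
For deterministic controllers with exact measurements, and under the full-rank and authority conditions of Assumption 1, we prove that the optimal worst-case error is $\exp(-\Theta(\lambda_k^N))$ in the following three cases.

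| Uncontrolled input | Knowledge of the dynamics | $k$ |
|---|---|---|
| Positive rate limit, spanning $\mathbb R^d$ | Values at the initial state and positive Lipschitz bounds | $d+1$ |
| Stuck at an unknown value | Same | $d$ |
| Positive rate limit, nonzero effect | Values at the initial state, Lipschitz bounds, and the controlled input matrix at the target | $1$ |

Since $\lambda_1$ is the golden ratio and $\log\lambda_k\sim(\log k)/k$, the first and last rows give the cost of knowing the input matrix only at the initial state. At high accuracy, it multiplies the number of measurements by a factor of order $d/\log d$.

Differential games with intermittent observations go back at least to [4], and the effect of sampling on control with a deadline is analyzed in [5]. Local dynamics are learned from affinely independent probing inputs in [6], [7], and [7] uses essentially our prior information. These works give no lower bound in terms of $N$ for the present problem. For a fixed sampling period, compensating a smooth disturbance by its previous mean is standard [8], and accuracy limits follow from pairs of indistinguishable disturbances [9]. The resulting errors are polynomial in the period.

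The numbers $\lambda_k$ are the classical convergence orders of the secant method in $k$ variables [10]–[12]. Our controller adapts that method, with waypoints that keep the interpolation well conditioned. Our lower bounds use perturbations that vanish at earlier measurements, as in the optimality theory of root finding [11], [13]. For stuck actuators the lower bound is the secant barrier in another form, and we include its short proof only for completeness.

The main contribution is the lower bound in the first row, which does not follow from root finding. The vector fields do not depend on time, so a controller can visit the target early, calibrate there, and return at the deadline. With stuck actuators this does beat $\lambda_{d+1}$, as the second row shows. We prove that any positive rate limit on a spanning set of uncontrolled actuators removes this advantage. The proof maintains two families of hidden perturbations, one against early arrival and one against arrival at the deadline. It combines them by sorting the controller's steps by size instead of by time.

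Section II states the problem and Section III describes the controller. Sections IV and V prove the upper and lower bounds. Section VI gives an example.

## II. Problem Formulation

Consider the system
$$\dot x=f(x)+g^c(x)u^c+g^{uc}(x)u^{uc},\qquad x(0)=x_0\ne0, \tag{1}$$
on $\mathbb R^d$, with target $0$ and final time $t_f$. We write $\|\cdot\|$ for the $\infty$-norm and its induced matrix norm, and $|\cdot|$ for the Euclidean norm. The controlled and uncontrolled inputs satisfy $\|u^c(t)\|\le1$ and $\|u^{uc}(t)\|\le1$. Let $g=[g^c\ \ g^{uc}]$.

The *data* are $x_0$, $t_f$, a vector $f_0$, a matrix $g_0=[g_0^c\ \ g_0^{uc}]$, and numbers $D_f,D_g,L\ge0$. A *plant* is a triple $(f,g,u^{uc})$ such that

- $f(x_0)=f_0$ and $g(x_0)=g_0$;
- $f$ and $g$ are $D_f$- and $D_g$-Lipschitz on $\mathbb R^d$ in the $\infty$-norm;
- $u^{uc}$ satisfies its constraint and is $L$-Lipschitz in time.

The rate limit $L$ is not imposed in [1]. The case $L=0$ describes stuck actuators.

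An *$N$-step controller* is a deterministic rule of the following kind. For $n=1,\dots,N$, it uses the data and $x_0,\dots,x_{n-1}$ to choose $t_n>t_{n-1}$ and a piecewise continuous input on $[t_{n-1},t_n]$ that satisfies the constraint. Here $t_0=0$, $t_N=t_f$ and $x_n=x(t_n)$. We call this interval *step $n$* and denote its length by $\Delta_n$.

**Problem 1.** Determine the decay of
$$E_N:=\inf_{N\text{-step controllers}}\ \sup_{\text{plants}}\ \|x(t_f)\| .$$

Define
$$D_S=D_f+D_g,\qquad b=\|g_0^{c\dagger}\|,\qquad c=\|f_0\|+\|g_0^{uc}\|+D_S\|x_0\|.$$
The following assumption is needed only for the upper bounds.

**Assumption 1.** The matrix $g_0^c$ has rank $d$, and $b\,(c+\|x_0\|/t_f)<1$.

The hypotheses of [1, Theorem 1] include the rank condition and imply $bc<1/2$ and $b\|x_0\|/t_f\le1/2$. They therefore imply Assumption 1, which places no upper bound on $t_f$.

Constants $C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\gtrsim$, depend only on the data. By Grönwall's inequality there is such a constant $M\ge1$ with $|\dot x|\le M$ on $[0,t_f]$ for all plants and controllers.

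We remark that some restriction on $u^{uc}$ is necessary for faster than geometric decay. Take $f$ and $g$ constant, with $g_0^{uc}\ne0$. If $u^{uc}$ may jump, choosing its sign on step $n$ forces $|x_n|\gtrsim\Delta_n$. Since $|x_n|\ge|x_{n-1}|-M\Delta_n$, this gives $|x_n|\gtrsim|x_{n-1}|$.

## III. Method

All our inputs have the form $u^c=g_0^{c\dagger}v$, with $v\in\mathbb R^d$ constant on each step. We call $v$ *admissible* if $\|v\|\le1/b$, which implies the input constraint. The velocity produced by $v$ at the target and the deadline is the unknown affine function
$$F(v)=f(0)+Gv+g^{uc}(0)u^{uc}(t_f),\qquad G=g^c(0)g_0^{c\dagger}.$$

Fix a large $K$ and a small $s$, both independent of $N$, and let $r=(1/b-c)/4$. An *approach phase* with a fixed number of steps brings the state within $s^2$ of the target and produces a rough estimate $\hat F$ of $F$.

The *terminal phase* follows. We count its steps from its own start and call its states $z_0,z_1,\dots$. For a memory length $k$, set
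$$s_n=s\quad(n\le0),\qquad s_n=Ks_{n-1}s_{n-k-1}\quad(n\ge1). \tag{2}$$
Step $n$ aims at the waypoint $s_n\xi_n$, where $(\xi_n)_{n\in\mathbb Z}$ is periodic. Its desired and measured mean velocities are
$$V_n^*=\frac{s_n\xi_n-z_{n-1}}{\Delta_n},\qquad V_n=\frac{z_n-z_{n-1}}{\Delta_n}.$$
The memory is initialized with $V_i=-\xi_{i-1}$ and $v_i=\hat F^{-1}(V_i)$ for $1-k\le i\le0$. The control law is
$$v_n=\sum_{i=n-k}^{n-1}\mu_iv_i,\qquad\text{where}\quad\sum_{i=n-k}^{n-1}\mu_iV_i=V_n^*,\quad\sum_{i=n-k}^{n-1}\mu_i=1. \tag{3}$$
There are three versions.

*General case, $k=d+1$.* The terminal phase starts at $t_f-s$, and step $n$ ends at $t_f-s_n$. The sequence $\xi_n$ has period $d+1$, with $\xi_0=0$ and $\xi_j=re_j$ for $1\le j\le d$. In the last step, $s_n$ is replaced by $0$.

*Known $g^c(0)$, $k=1$.* The construction is the same, with (3) replaced by
$$v_n=v_{n-1}+G^{-1}(V_n^*-V_{n-1}). \tag{4}$$

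*Stuck actuators, $k=d$.* The sequence $\xi_n$ has period $d$, with $\xi_j=re_j$ for $1\le j\le d$. The approach phase ends at $t_f-6s$, and $\hat F^{-1}(\xi_0)$ is then held for time $s$ to produce $z_0$. The step lengths are adaptive. We solve
$$s_n\xi_n-z_{n-1}=\sum_{i=n-d}^{n-1}\tau_iV_i \tag{5}$$
and use (3) with $\Delta_n=\sum_i\tau_i$ and $\mu_i=\tau_i/\Delta_n$. Two final steps, described in the proof, hold the state near the target until $t_f$.

## IV. Proof of Convergence

Assumption 1 holds throughout this section. The constants $C$ do not depend on $K$ or $s$.

**Lemma 1.** (a) We have $\|G-I\|\le bc<1$, and every $v$ with $\|F(v)\|\le4r$ is admissible.

(b) If an admissible $v$ is held on $[t',t'']$, the mean velocity $V$ satisfies
$$\|V-F(v)\|\le C\big(\|x(t')\|+(t''-t')+L(t_f-t')\big).$$

*Proof.* Since $g_0^cg_0^{c\dagger}=I$, every admissible $v$ satisfies
$$\|f(x)+g^c(x)g_0^{c\dagger}v+g^{uc}(x)u^{uc}-v\|\le\|f_0\|+\|g_0^{uc}\|+D_S\|x-x_0\|. \tag{6}$$
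Hence the affine map $A(v)=F(v)-v$ has $\|A(v)\|\le c$ for $\|v\|\le1/b$. Comparing $v$ and $-v$ gives $\|G-I\|\le bc$.

If $v=\theta v'$ with $\|v'\|=1/b$ and $\theta>1$, then
$$A(v)=\tfrac{\theta+1}{2}A(v')-\tfrac{\theta-1}{2}A(-v')$$
has norm at most $\theta c$. Thus $\|F(v)\|\ge\theta(1/b-c)>4r$, which proves (a). Part (b) follows from the Lipschitz bounds and $|\dot x|\le M$. ∎

**Lemma 2.** Let $a\in\{1,6\}$ and let $s$ be sufficiently small. There is a fixed finite partition of $[0,t_f-as]$ on which admissible piecewise constant feedback achieves $\|x(t_f-as)\|\le s^2$. The measurements determine an affine map $\hat F$ with
$$\|\hat F(v)-F(v)\|\le Cs(1+\|v\|)\quad\text{for all }v.$$

*Proof.* Use $J+d+1$ steps of equal length $\tau$. Fix $c'>c$ with $b(c'+\|x_0\|/t_f)<1$. For small $s$ and large $J$, we also have $b(c'+\|x_0\|/(J\tau))\le1$.

Put $\bar x_i=(1-i/J)x_0$, and apply $v=(\bar x_i-x_{i-1})/\tau$ on step $i\le J$. If $\|x_{i-1}-\bar x_{i-1}\|\le c'\tau$, then $v$ is admissible and the state stays within $O(\tau)$ of the segment from $x_0$ to $0$. By (6), $\|\dot x-v\|\le c+O(\tau)\le c'$. Hence $\|x_i-\bar x_i\|\le c'\tau$, and by induction $\|x_J\|\le c'\tau$.

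On the last $d+1$ steps, apply $0,e_1/b,\dots,e_d/b$. For large $J$ the state stays within $s^2$ of the origin. By Lemma 1(b), the measured velocities give $F$ at these points up to $O(s)$. Let $\hat F$ be their affine interpolant. ∎

By Lemma 1(a), $\hat F$ is invertible for small $s$, and its inverse has uniformly bounded coefficients.

**Theorem 1 (Convergence).** *Under Assumption 1, for all sufficiently large $N$,*
$$E_N\le\exp(-\lambda_k^N/C)$$
*holds with $k=d+1$. It holds with $k=1$ if the controller is also given $g^c(0)$, which is automatic when $D_g=0$. It holds with $k=d$ if $L=0$. The inputs are constant on each step, and in the first two cases the partition is fixed in advance.*

*Proof.* Choose $\eta\in(0,1/4]$ small in terms of $d$. Then any $d+1$ points within $13d\eta r$ of $0,-re_1,\dots,-re_d$, respectively, form a simplex in which all points of norm at most $2r$ have uniformly bounded barycentric coordinates. We will choose $K$ next and $s$ last, with $Ks\le\eta$. Induction in (2) then gives
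$$s_n\le\eta s_{n-1},\qquad Ks_n\le(Ks)^{\lambda_k^n}\le4^{-\lambda_k^n}\qquad(n\ge1). \tag{7}$$

We prove by induction that
$$\|z_i-s_i\xi_i\|\le\eta rs_i, \tag{8}$$
$$\|V_i+\xi_{i-1}\|\le13d\eta r, \tag{9}$$
$$\|F(v_i)-V_i\|\le C_1s_{i-1}. \tag{10}$$
By Lemmas 1 and 2, for large $C_1$ and small $s$, (8) holds for $i=0$ and (9), (10) hold for $1-k\le i\le0$.

*Part 1: Fixed partitions.* Suppose the three bounds hold before step $n$. If $\|z-s_n\xi_n\|\le\eta rs_n$, then (7), (8) and $\|\xi_n-\xi_{n-1}\|\le r$ give
$$\Big\|\frac{z-z_{n-1}}{\Delta_n}+\xi_{n-1}\Big\|\le\frac{(1+\eta)rs_n+\eta rs_{n-1}}{(1-\eta)s_{n-1}}\le3\eta r. \tag{11}$$
In particular $\|V_n^*\|\le2r$. For $k=d+1$, (9) shows that the coefficients in (3) exist and are bounded, and
$$F(v_n)-V_n^*=\sum_i\mu_i\big(F(v_i)-V_i\big).$$
For the law (4), this difference equals $F(v_{n-1})-V_{n-1}$. In both cases,
$$\|F(v_n)-V_n^*\|\le C_2s_{n-k-1}.$$

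For small $s$, Lemma 1(a) shows that $v_n$ is admissible. Lemma 1(b) then gives (10) for $i=n$, with a constant that does not depend on the earlier value of $C_1$. Consequently,
$$\|z_n-s_n\xi_n\|=\Delta_n\|V_n-V_n^*\|\le(C_1+C_2)\Delta_ns_{n-k-1}. \tag{12}$$
Taking $K=2(C_1+C_2)/(\eta r)$ proves (8), and (11) proves (9).

On the last step we also have $\|V_n^*\|\le2r$. The same estimate bounds the terminal error by $\eta rs_n$, with $s_n$ from (2). Since $N-n$ is constant, (7) finishes this part.

*Part 2: Stuck actuators.* Suppose (8)–(10) hold before step $n$. The vectors $V_{n-d},\dots,V_{n-1}$ are close to a permutation of $-re_1,\dots,-re_d$, with $V_{n-d}$ close to $-\xi_{n-1}$. The left side of (5) is within $2\eta rs_{n-1}$ of $-s_{n-1}\xi_{n-1}$. Thus $\tau_{n-d}=(1+O(\eta))s_{n-1}$ and the other $\tau_i$ are $O(\eta s_{n-1})$, with constants depending only on $d$. For small $\eta$,
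$$s_{n-1}/2\le\Delta_n\le2s_{n-1},\qquad\sum_i|\mu_i|\le2,\qquad\|V_n^*\|\le2r.$$
Since $L=0$, admissibility, (10), (12) and (8) follow as in Part 1.

It remains to prove (9). Let $\pi$ be the row vector with $\pi F(v_i)=1$ for $1-d\le i\le0$, so that $\pi=-r^{-1}\mathbf 1^\top+O(s)$. Every $v_n$ is an affine combination of these initial inputs. Hence $\pi F(v_n)=1$, and so $\mathbf 1^\top V_n=-r+O(s)$. By (7) and (8),
$$V_n=\gamma(-\xi_{n-1}+w),\qquad\gamma=s_{n-1}/\Delta_n\le2,\qquad\|w\|\le3\eta r.$$
Summing coordinates gives $|\gamma-1|\le6d\eta+O(s)\le7d\eta$, and (9) follows.

To finish after step $n$, hold the admissible input $v'=\hat F^{-1}(0)$ for time $s_n$. Its measured velocity is $V'=F(v')+O(s_n)=O(s)$. The points $V',V_{n-d+1},\dots,V_n$ therefore form a simplex as above. Interpolating for the desired velocity $0$ gives an admissible $v$ with $\|F(v)\|\lesssim s_{n-d}$.

Less than $6s$ has elapsed since the approach phase, so we may hold $v$ until $t_f$. During that time $\|\dot x\|\le\|F(v)\|+D_S\|x\|$. Grönwall's inequality gives $\|x(t_f)\|\lesssim s_{n-d}$, and (7) applies. ∎

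## V. Proof of Optimality

Fix an $N$-step controller. We use a family of plants whose measurements can be computed exactly, whatever the controller does between them. Let
$$H(t,x)=\Psi(x)+Q(t),\qquad\Psi(x)=x+P(x).$$
Here $P$ and $Q$ are $C^2$ maps into $\mathbb R^d$, with first and second derivatives bounded by $\kappa\le1/2$. We require that $P(x)=0$ for $|x|\ge|x_0|/2$, that $Q(0)=0$, and that $Q$ takes values in the range of $g_0^{uc}$. Then $\Psi$ is a $2$-Lipschitz diffeomorphism. Set
$$f=(D\Psi)^{-1}f_0,\qquad g=(D\Psi)^{-1}g_0,\qquad u^{uc}=-g_0^{uc\dagger}\dot Q. \tag{13}$$

If $D_f,D_g,L>0$, this is a plant once $\kappa$ is small in terms of the data. The condition on $L$ is unnecessary when $Q=0$, and those on $D_f,D_g$ are unnecessary when $P=0$. Differentiating along (1) shows that
$$H(t,x(t))=y(t):=x_0+tf_0+g_0^c\int_0^tu^c(\tau)\,d\tau. \tag{14}$$
Thus the controller selects $t_n$ and $y_n=y(t_n)$, and then measures the unique solution of $H(t_n,x_n)=y_n$. Since $y$ is the trajectory for $P=Q=0$, we have $|\dot y|\le M$.

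We start from $P=Q=0$ and modify $H$ after each choice of the controller. By (14), adding a function that vanishes at $(t_i,x_i)$ for all $i<n$ changes neither those measurements nor the controller's choices through step $n$. The final $H$ is therefore a single plant that produces the entire run.

Call $h(t,x)=\psi(x)+\omega(t)$ *hidden through step $n$* if the following hold:

- $h(t_i,x_i)=0$ for $0\le i\le n$;
- $\psi(x)=0$ for $|x|\ge|x_0|/2$, and $\omega(0)=0$;
- $\psi$ and $\omega$ are real $C^2$ functions whose first and second derivatives are bounded by a constant depending only on the data.

Let $R_*=\min(1,|x_0|)$. Fix a smooth function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The ramp
$$\rho_n(t)=\Delta_n^2\big[1-\chi\big(3(t-t_{n-1})/\Delta_n\big)\big]$$
is hidden through step $n-1$. It equals $\Delta_n^2$ for $t\ge t_n$, and its derivatives vanish outside the interior of step $n$.

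Define the *size* of step $n$ as $\zeta_n=|x_{n-1}|+M\Delta_n$. It is determined before $x_n$ is, and
$$\max(|x_{n-1}|,|x_n|)\le\zeta_n\le\min(|x_{n-1}|,|x_n|)+2M\Delta_n. \tag{15}$$

The first lemma shows that only steps smaller than $R$ constrain a perturbation at scale $R$. On every other step, the uncontrolled input can cancel its effect.

**Lemma 3.** Let $0<R\le R_*$. Suppose each step $i\le n$ has either $\zeta_i\ge R$ or $\zeta_i<R/16$, and call the latter steps *short*.

(a) If $|x_n|\ge R/8$, there is a function $h=\psi+\omega$ hidden through step $n$ with $h(t_f,0)=R^2$. Its time part $\omega$ is constant on each short step and on $[t_n,t_f]$.

(b) Suppose $|x_n|<R/8$. Let $\ell(t,x)=\phi(x)+\vartheta(t)$ be $C^2$, with the first and second derivatives of $\phi$ and $\vartheta$ bounded by $M+2$. Assume that $\ell(t_i,x_i)=\ell(t_{i-1},x_{i-1})$ for every short step $i$. Then there is a function $h=\psi+\omega$ hidden through step $n$ with
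$$h(t_f,0)=R\big[\ell(t_f,0)-\ell(t_n,x_n)\big].$$
Moreover, $\omega-R\vartheta$ is constant on each short step and on $[t_n,t_f]$.

*Proof.* In (a), put $\vartheta=0$ and $\psi(x)=R^2\chi(16|x|/R)$. In (b), put
$$\psi(x)=R\,[\phi(x)-\phi(0)]\,\chi(8|x|/R).$$
In both cases $\psi$ vanishes for $|x|\ge R/4$, satisfies $|\psi|\lesssim R^2$, and has bounded first and second derivatives. For $0\le i\le n$, define
$$\omega_i(t)=\begin{cases}-\psi(x_i)+R[\vartheta(t)-\vartheta(t_i)],&|x_i|<R/4,\\0,&\text{otherwise.}\end{cases}$$
Then $\psi(x_i)+\omega_i(t_i)=0$ for each $i$, and $\omega_0=0$.

If step $i$ is short, both its endpoints lie where the cutoff equals $1$, and the hypotheses give $\omega_{i-1}=\omega_i$. The same equality holds if both endpoints have norm at least $R/4$. On all these steps, put $\omega=\omega_i$.

On any other step, (15) gives $2M\Delta_i\ge3R/4$. Hence $\Delta_i\ge4\tau$ with $\tau=R/(12M)$, and on this step we put
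$$\omega(t)=\omega_{i-1}(t)\,\chi\Big(\frac{t-t_{i-1}}\tau\Big)+\omega_i(t)\,\chi\Big(\frac{t_i-t}\tau\Big).$$
Finally, put $\omega=\omega_n$ on $[t_n,t_f]$.

The function $\omega$ agrees with $\omega_i$ near each $t_i$, so it is $C^2$ and $h$ vanishes at all measurements. The first two derivatives of each $\omega_i$ are $O(R)$, and $|\omega_i|\lesssim R^2$ within $2\tau$ of $t_i$. Therefore $\dot\omega$ and $\ddot\omega$ are bounded independently of $n$ and $R$. Evaluating $\psi(0)+\omega_n(t_f)$ gives the stated values. ∎

We apply Lemma 3 at two scales, indexed by $q\in\{d,d+1\}$. Let $R_{n,q}$ be the largest $R\in\{16^{-j}R_*:j=0,1,\dots\}$ such that fewer than $q$ of $\zeta_1,\dots,\zeta_n$ are below $R$, and none lies in $[R/16,R)$. Let
$$I_{n,q}=\{1\le i\le n:\zeta_i<R_{n,q}\}$$
be the corresponding set of short steps. The scale is nonincreasing in $n$, so
$$|I_{n,q}|\le q-1,\qquad I_{n,q}\subseteq I_{n-1,q}\cup\{n\}. \tag{16}$$

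Let $\gamma$ be the minimum of $R_*$ and the $q$-th smallest of $\zeta_1,\dots,\zeta_n$, with $\gamma=R_*$ if $n<q$. Every candidate $R\le\gamma$ meets the first requirement, and at most $q-1$ of them fail the second. Hence
$$R_{n,q}\ge16^{-q}\gamma. \tag{17}$$

**Lemma 4.** Suppose $D_f,D_g,L>0$ and $g_0^{uc}$ has rank $d$. There are a plant and numbers $r_{n,q}$, with $r_{0,q}=R_*^2$, such that for $1\le n\le N$,
$$|x_n|\gtrsim\Delta_n^2, \tag{18}$$
$$|x_n|\gtrsim2^{-n}r_{n-1,d},\qquad|x_n|+t_f-t_n\gtrsim2^{-n}r_{n-1,d+1}, \tag{19}$$
and, for $q\in\{d,d+1\}$,
$$r_{n,q}\gtrsim\begin{cases}2^{-n}R_{n,q}\,r_{n-1,q},&n\in I_{n,q},\\R_{n,q}^3,&n\notin I_{n,q}.\end{cases} \tag{20}$$

*Proof.* We maintain functions $h_{n,q}$ hidden through step $n$, and set $r_{n,q}=|h_{n,q}(t_f,0)|$. The time part of $h_{n,d}$ will be constant on each step in $I_{n,d}$ and on $[t_n,t_f]$. Lemma 3(a) supplies both functions for $n=0$.

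We use an elementary fact about an affine map $a(\theta)=a_0+\theta a_1$, scalar or vector valued. At most one $\theta\in\{0,\frac13,\frac23,1\}$ violates
$$|a(\theta)|\ge\tfrac17\max(|a_0|,|a_1|). \tag{21}$$
Indeed, two violations would make $|a_1|$ smaller than $6/7$ of the maximum, and then $|a_0|$ smaller than the maximum. Thus a single $\theta\in[0,1]$ satisfies (21) for any three given affine maps.

Suppose the controller has chosen step $n$. This fixes $t_n$, $y_n$ and both sets $I_{n,q}$. By (16), there are a unit vector $\beta$ and a number $\alpha$, with $|\alpha|\le M$, such that
$$\beta\cdot(y_i-y_{i-1})=\alpha\Delta_i\qquad(i\in I_{n,d+1}). \tag{22}$$
To see this, note that (22) consists of at most $d$ homogeneous equations in $d+1$ unknowns, each of which implies $|\alpha|\le M|\beta|$. If there are no equations, take $\alpha=0$.

Consider the following quantities, which are affine in $H$:
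$$A=H(t_n,0)-y_n,\qquad B=\beta\cdot[H(t_f,0)-y_n]-\alpha(t_f-t_n).$$
For a small constant $\kappa'$, make two modifications in turn. In each, choose $\theta$ so that (21) holds for both $A$ and $B$.

1. Add $\theta\kappa'2^{-n}\beta h_{n-1,d+1}$ to $H$.
2. Add $\theta\kappa'\beta\rho_n$ to $H$.

Using the current $Q$, choose a unit vector $\beta'$ orthogonal to the at most $d-1$ vectors
$$y_i-y_{i-1}-Q(t_i)+Q(t_{i-1})\qquad(i\in I_{n,d}). \tag{23}$$
Put $B'=\beta'\cdot A$. Make two further modifications, now imposing (21) on $A$, $B$ and $B'$.

3. Add $\theta\kappa'2^{-n}\beta'h_{n-1,d}$ to $H$.
4. If $n\notin I_{n,d}$, add $\theta\kappa'\beta'\rho_n$ to $H$.

These last two modifications preserve the vectors (23). For the third, this follows from (16) and the constancy property of $h_{n-1,d}$. For the fourth, it holds because $\rho_n=0$ on $[0,t_{n-1}]$.

Summed over all steps, the modifications have first and second derivatives of size $O(\kappa')$, because $\sum2^{-n}<\infty$ and ramps of different steps have derivatives with disjoint supports. The constant in Lemma 3 does not depend on $\kappa'$. We can therefore fix $\kappa'$ so that the bound $\kappa$ holds throughout.

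Repeated use of (21), together with $h_{n-1,d}(t_n,0)=h_{n-1,d}(t_f,0)$, gives
$$|A|\gtrsim\Delta_n^2,\qquad|B|\gtrsim\max(2^{-n}r_{n-1,d+1},\Delta_n^2),\qquad|B'|\gtrsim2^{-n}r_{n-1,d}. \tag{24}$$
If $n\notin I_{n,d}$, it also gives $|B'|\gtrsim\Delta_n^2$.

Now reveal $x_n$. Since $H(t_n,x_n)=y_n$, we have
$$|B'|\le|A|\le2|x_n|,\qquad|B|\lesssim|x_n|+t_f-t_n .$$
This proves (18) and (19).

To construct $h_{n,q}$, use Lemma 3 with $R=R_{n,q}$. If $|x_n|\ge R/8$, then $n\notin I_{n,q}$, and part (a) gives $r_{n,q}=R^2\ge R^3$. Otherwise, use part (b) with
$$\ell=\beta\cdot H-\alpha t\quad(q=d+1),\qquad\ell=\beta'\cdot\Psi\quad(q=d).$$
Its hypothesis follows from (22) in the first case. In the second, it follows because the vectors (23) equal $\Psi(x_i)-\Psi(x_{i-1})$. In that case $\vartheta=0$, so the constancy property is retained.

We obtain $r_{n,d+1}=R|B|$ or $r_{n,d}=R|B'|$, respectively. For $n\in I_{n,q}$, (24) gives (20). For $n\notin I_{n,q}$, (15) and $|x_n|<R/8$ give $\Delta_n\gtrsim R$, so $r_{n,q}\gtrsim R\Delta_n^2\gtrsim R^3$. ∎

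Part (a) of the next theorem is our main result.

**Theorem 2 (Optimality).** *For every $N\ge1$,*
$$E_N\ge\exp(-C\lambda_k^N)$$
*in each of the following cases:*

*(a) $k=d+1$, if $D_f,D_g,L>0$ and $g_0^{uc}$ has rank $d$;*

*(b) $k=d$, if $D_f,D_g>0$, for any $L\ge0$ and any $g_0^{uc}$;*

*(c) $k=1$, if $L>0$ and $g_0^{uc}\ne0$, even when the controller is given $f$ and $g$.*

*Proof. Part 1: Case (a).* Take the plant of Lemma 4. Write $\lambda=\lambda_{d+1}$, so that $(\lambda-1)\lambda^{d+1}=1$ and $\lambda<3/2$. Fix $\mu\in(1,\lambda)$ and define
$$T_j=\lambda^{j+j_0}-\mu^{j+j_0},\qquad Z_j=T_j-T_{j-1}.$$
As $j+j_0\to\infty$, the ratio $T_j/Z_j$ tends to $\lambda/(\lambda-1)>3$. Also,
$$Z_{j+d+2}-T_j=\big[1-(\mu-1)\mu^{d+1}\big]\mu^{j+j_0},$$
and the bracket is positive. Given a constant $K_0$, we can therefore choose $j_0$ so that for all $j\ge-d$,
$$\begin{gathered}Z_j\ge\max\big(1,\log(1/|x_0|)\big),\qquad Z_{j+1}\ge Z_j+1,\\T_j\ge3Z_j,\qquad Z_{j+d+2}\ge T_j+K_0(j+d+2)^2.\end{gathered} \tag{25}$$
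The implicit constants below do not depend on $K_0$ or $j_0$.

Rank the $N$ steps by decreasing size, breaking ties arbitrarily, and write their sizes as $\zeta_{(1)}\ge\dots\ge\zeta_{(N)}$. Define
$$S_j=|x_N|+\sum_{i=j}^N\zeta_{(i)},\qquad1\le j\le N+1.$$
We claim that $S_j\ge e^{-Z_j}$ for all these $j$. Since $S_{N+1}=|x_N|$, the claim proves (a).

We have $S_1\ge|x_0|\ge e^{-Z_1}$. Suppose the claim first fails at index $\nu+1$, and put
$$\sigma=S_{\nu+1}<e^{-Z_{\nu+1}} .$$
For $j\le\nu$, (25) gives $\nu\zeta_{(j)}\ge S_j-\sigma\ge e^{-Z_j}/2$. Thus
$$\zeta_{(j)}\ge e^{-Z_j}/(2\nu)\qquad(1\le j\le\nu). \tag{26}$$

Two steps are of particular interest. Let $n_1$ be the first index with $|x_{n_1}|\le\sigma$. It exists because $|x_N|\le\sigma$, and $n_1\ge1$. Every step $i\le n_1$ has $\zeta_i\ge|x_{i-1}|>\sigma$, and hence has rank at most $\nu$. In particular $n_1\le\nu$.

Let $n_2\ge n_1$ be the last step, in time, whose rank is at most $\nu$. All later steps are counted in $\sigma$. Also, $x_{n_2}$ is either $x_N$ or the starting state of one of those steps. Therefore
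$$|x_{n_2}|\le\sigma,\qquad t_f-t_{n_2}\le\sigma. \tag{27}$$

We next bound the hidden functions before step $n_1$. For $0\le n<n_1$, let $j(n,q)$ be the $q$-th largest of the rank numbers of steps $1,\dots,n$, with $j(n,q)=-d$ if $n<q$. By (17) and (26),
$$R_{n,q}\gtrsim\nu^{-1}e^{-Z_{j(n,q)}},$$
and $R_{n,q}\gtrsim1$ if $n<q$. We show that, with $\delta=2^{-\nu}\nu^{-3}/C$ for a large $C$,
$$r_{n,q}\ge\delta^{n+1}e^{-T_{j(n,q)}}\qquad(0\le n<n_1). \tag{28}$$
This holds for $n=0$. For the induction step, use (20) as follows.

- If $n\notin I_{n,q}$, the bound follows from $T_j\ge3Z_j$.
- If $n\in I_{n,q}$ and $n<q$, it follows from $R_{n,q}\gtrsim1$.
- If $n\in I_{n,q}$ and $n\ge q$, step $n$ has one of the $q-1$ largest rank numbers among the first $n$ steps. Hence $j(n-1,q)\le j(n,q)-1$, and the bound follows from $T_{j-1}+Z_j=T_j$.

Let $W=\{\nu-d,\dots,\nu\}$, a set of $d+1$ integers. There are three possibilities.

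*One of the steps $n_1,n_2$ has rank at most $\nu-d-1$.* Call it $i$. Since $|x_i|\le\sigma\le1$, (15) and (18) give $\zeta_i\lesssim\sqrt\sigma$. By (25) and (26),
$$\sigma\gtrsim\nu^{-2}e^{-2Z_{\nu-d-1}}\ge\nu^{-2}e^{-T_{\nu-d-1}}.$$

*The two steps coincide, and their rank is in $W$.* At most $d$ earlier steps have rank in $W$, so $j(n_1-1,d+1)\le\nu-d-1$. By (27) and the second bound in (19),
$$\sigma\gtrsim2^{-\nu}r_{n_1-1,d+1}.$$

*The two steps differ, and both ranks are in $W$.* At most $d-1$ steps before $n_1$ have rank in $W$, so $j(n_1-1,d)\le\nu-d-1$. By the first bound in (19),
$$\sigma\gtrsim2^{-\nu}r_{n_1-1,d}.$$

Using (28), we find in all three cases that
$$\sigma\gtrsim2^{-\nu}\delta^\nu e^{-T_{\nu-d-1}} .$$
For $K_0$ large in terms of the data, this and (25) give
$$\sigma\ge\exp\big(-T_{\nu-d-1}-K_0(\nu+1)^2\big)\ge e^{-Z_{\nu+1}},$$
contrary to the choice of $\nu$.

*Part 2: Case (b).* This part and the next use a simple observation. If a sequence with bounded initial values satisfies
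$$a_n\le a_{n-1}+a_{n-k-1}+Cn, \tag{29}$$
then $a_n\lesssim\lambda_k^n$. Indeed, $\max(0,\max_{i\le n}a_i\lambda_k^{-i})$ increases by at most $Cn\lambda_k^{-n}$ at index $n$, and these increments are summable.

Keep $Q=0$. For a small constant $\kappa'$, let
$$\epsilon_n=R_*\quad(n\le0),\qquad\epsilon_n=\kappa'2^{-n-2}\epsilon_{n-1}\epsilon_{n-d-1}\quad(n\ge1).$$
We maintain $|x_n|\ge\epsilon_n$ and a function $\psi_n(x)$ hidden through step $n$, with $\psi_n(0)=\epsilon_n\epsilon_{n-d}$. Start with $\psi_0(x)=R_*^2\chi(4|x|/R_*)$.

At step $n$, choose a unit vector $\beta$ orthogonal to $y_i-y_n$ for $\max(0,n-d+1)\le i<n$. By either adding $\kappa'2^{-n}\beta\psi_{n-1}$ to $\Psi$ or leaving $\Psi$ unchanged, we make
$$B=\beta\cdot(\Psi(0)-y_n)$$
satisfy $|B|\ge2\epsilon_n$. Then $|x_n|\ge\epsilon_n$. Put
$$\psi_n(x)=\frac{\epsilon_n\epsilon_{n-d}}{B}\,\beta\cdot(\Psi(x)-y_n)\,\chi(4|x|/\epsilon_{n-d}).$$
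The scalar product vanishes at $x_i$ for $n-d<i\le n$, and the cutoff vanishes at the older measurements. On the support of the cutoff, the factor multiplying it is $O(\epsilon_{n-d}^2)$, with first and second derivatives $O(\epsilon_{n-d})$. Hence $\psi_n$ is hidden through step $n$.

The modifications respect the bound $\kappa$ when $\kappa'$ is small. Applying (29) to $a_n=\log(1/\epsilon_n)$ proves (b).

*Part 3: Case (c).* Keep $P=0$, so that $f=f_0$ and $g=g_0$ throughout. Fix a unit vector $\beta$ in the range of $g_0^{uc}$. For $n\ge2$, the function
$$\omega_n(t)=\rho_n(t)+\Delta_{n-1}(t-t_{n-1})\,\chi\big(2(t_{n-1}-t)/\Delta_{n-1}\big)$$
is hidden through step $n-1$, and $\omega_n(t_n)=\Delta_n(\Delta_n+\Delta_{n-1})$. Let $\omega_1=\rho_1$ and $\Delta_0=0$. By either adding $\kappa'2^{-n}\beta\omega_n$ to $Q$ or leaving $Q$ unchanged, we force
$$|x_n|\gtrsim2^{-n}\Delta_n(\Delta_n+\Delta_{n-1}).$$
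Together with $|x_1|\ge|x_0|-M\Delta_1$, this gives $|x_1|\gtrsim1$.

For $n\ge2$, suppose first that $|x_n|<\frac12\min(|x_{n-1}|,|x_{n-2}|)$. The speed bound gives $\Delta_n\gtrsim|x_{n-1}|$ and $\Delta_n+\Delta_{n-1}\gtrsim|x_{n-2}|$, so
$$|x_n|\gtrsim2^{-n}|x_{n-1}|\,|x_{n-2}|.$$
Otherwise, the same inequality holds because the states are bounded. Applying (29) to $a_n=\log(1/|x_n|)$ proves (c). ∎

Combining Theorems 1 and 2 determines the number of steps up to an additive constant.

**Corollary 1 (Number of measurements).** *Under Assumption 1, the least $N$ for which a controller guarantees $\|x(t_f)\|\le\varepsilon$ for all plants is*
$$\frac{\log\log(1/\varepsilon)}{\log\lambda_k}+O(1)\qquad(\varepsilon\to0),$$
*where*

- *$k=d+1$ if $D_f,D_g,L>0$ and $g_0^{uc}$ has rank $d$;*
- *$k=d$ if $D_f,D_g>0$ and $L=0$;*
- *$k=1$ if $L>0$, $g_0^{uc}\ne0$ and the controller is also given $g^c(0)$.*

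*The $O(1)$ term depends on the data, including $d$.*

## VI. Illustrative Example

The constants above are conservative, but the improvement can appear after few steps. Consider
$$\dot x=u^c+\tfrac14u^{uc},\qquad x_0=\tfrac14,\qquad t_f=L=1,\qquad N=8.$$
Let $\bar w_n$ be the mean of $u^{uc}/4$ on step $n$, which is known once $x_n$ is measured, and put $\bar w_0=0$. With waypoints at the origin, (4) becomes
$$u_n^c=-x_{n-1}/\Delta_n-\bar w_{n-1}.$$
Choose the remaining times $s_n=t_f-t_n$, for $0\le n\le7$, to be
$$1,\ 2^{-1},\ 2^{-2},\ 2^{-3},\ 2^{-5},\ 2^{-8},\ 2^{-13},\ 2^{-21}.$$

Then $x_n=\Delta_n(\bar w_n-\bar w_{n-1})$. Hence $|x_1|\le1/8$, and for $n\ge2$ the rate limit gives
$$|x_n|\le\Delta_n(\Delta_n+\Delta_{n-1})/8\le s_{n-1}s_{n-2}/8.$$
It follows that $|x_n|\le s_n/4$ for $n\le7$. Since $\Delta_{n+1}\ge s_n/2$, all inputs satisfy $|u_n^c|\le3/4$. The terminal error is at most $2^{-37}\approx7\times10^{-12}$.

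On the halving partition of [1] with eight steps, the last interval has length $2^{-7}$. The two inputs $u^{uc}(t)=\pm\max(0,t-t_7)$ produce identical measurements before that interval, and terminal states that differ by $2^{-16}$. Every controller using that partition therefore has worst-case error at least $2^{-17}\approx8\times10^{-6}$.

For $d=3$, the three orders in Corollary 1 are $\lambda_4\approx1.325$, $\lambda_3\approx1.380$ and $\lambda_1\approx1.618$. Asymptotically, doubling the number of correct digits costs about $2.46$, $2.15$ and $1.44$ measurements, respectively.

## VII. Conclusions

Under Assumption 1, a rate limit on the uncontrolled input improves the attainable terminal error from exponential to doubly exponential in the number of measurements. When the Lipschitz and rate bounds are positive and the uncontrolled actuators span the state space, the optimal order is $\lambda_{d+1}$. A fixed partition with constant inputs attains it. Adaptive measurement times, varying inputs between measurements, and early calibration at the target cannot increase it.

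One natural case remains open. If $D_f,D_g,L>0$ and $0<\operatorname{rank}g_0^{uc}<d$, our results place the optimal order between $\lambda_{d+1}$ and $\lambda_d$ but do not determine it. Randomized controllers, measurement noise and rate limits on the controlled actuators are also outside the present analysis.
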